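# PAC-Bayesian Bounds with the Optimal Confidence Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rényi PAC-Bayesian theorem of Bégin, Germain, Laviolette and Roy inherits a term $\ln\frac1\delta$ from Markov's inequality. We show that, for $\Delta$-functions of moderate slope, this term can be replaced by a strictly smaller one. The new term is at most $\alpha z_\delta^2/2$, where $\alpha$ is the order of the divergence and $z_\delta$ is the Gaussian quantile. The cost is an explicit remainder that vanishes as the sample size $m$ grows, uniformly over data distributions, sets of voters and priors. For every order, no smaller term is possible. For the Kullback-Leibler divergence, we obtain the exact minimax constant: the smallest generalization gap that can be guaranteed for all posteriors of divergence at most $K$ is $\sqrt{(2K+z_\delta^2)/(4m)}+o(m^{-1/2})$.

## 1 INTRODUCTION

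An ensemble method combines simple classifiers, or *voters*, with weights learned from data. PAC-Bayesian theory [McAllester, 1999] treats these weights as a *posterior* distribution $Q$ and certifies the risk of the associated Gibbs classifier. A certificate has two costs. One is a divergence between $Q$ and a *prior* $P$. The other is a *confidence term*, usually $\ln\frac1\delta$, where $\delta$ is the probability of failure.

Bégin et al. [2016] proved a general bound in which the first cost is a Rényi divergence. In their experiments with weak voters, most of the resulting gain disappeared at the step that uses Markov's inequality, and they proposed improving that step. Later work has developed other changes of measure [Alquier and Guedj, 2018, Ohnishi and Honorio, 2021, Kuzborskij et al., 2024, Liu et al., 2026], other ways to compare empirical and true risks [Jang et al., 2023, Hellström and Guedj, 2024], and reductions to online learning [Lugosi and Neu, 2023]. Markov's inequality can also be sharpened by making its threshold random [Ramdas and Manole, 2023]. Our bounds use no such randomization.

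Foong et al. [2021] identified a barrier. No instance of the general Kullback-Leibler (KL) theorem of Germain et al. [2009] beats the bound in which $m$ times the binary KL divergence between the two risks is at most $\mathrm{KL}(Q\|P)+\ln\frac1\delta$. When $Q=P$ this is the Chernoff bound. They asked for a technique that would reach the binomial tail bound [Langford, 2005] instead.

In this paper, we replace $\ln\frac1\delta$ in the Rényi theorem by a quantity $J_\alpha(z_\delta)$ plus a remainder, which is typically of order $m^{-1/8}$. No assumption is made on the voters. For $\delta=0.05$, the limiting confidence term falls from $3.00$ to $1.35$ for the KL divergence. It falls below $1.49$ for the order $\alpha=1.1$ used by Bégin et al. This changes the leading constant of the risk bound. It passes the barrier above and, when $Q=P$, matches the binomial tail to first order.

We then prove that $J_\alpha(z_\delta)$ is optimal for every order. For the KL divergence we prove more: no bound of any form can guarantee a smaller leading constant at a given divergence and confidence. The upper bounds are finite-sample statements, but our remainder decays slowly, so the gain is a large-sample one.

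The proof rests on the observation that the variable fed to Markov's inequality is a power of a *convex* function of the empirical risks. For log-convex functions of a Gaussian vector, Gozlan et al. [2019], following Eldan and Lee [2018], found the sharp form of Markov's inequality by means of Ehrhard's inequality. We adapt their argument to powers. We then transfer it to training samples by Lindeberg's method, in the manner of Chatterjee [2006] and Chernozhukov et al. [2013], with an error that does not depend on the number of voters.

Section 2 recalls the known theorem and treats the Gaussian case. Section 3 proves the new bounds, Section 4 proves their optimality, and Section 5 lists open questions.

## 2 A CLOSER LOOK AT MARKOV'S INEQUALITY

### 2.1 The Setting

The sample $S=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from a distribution $D$ on $\mathcal X\times\{-1,1\}$. A voter $h\in\mathcal H$ maps $\mathcal X$ to $\{-1,1\}$, and $(h,x)\mapsto h(x)$ is assumed measurable. We write $R_D(h)$ for its probability of error and $R_S(h)$ for its fraction of errors on $S$. Throughout, $D$, $\mathcal H$ and the prior $P$ are arbitrary. The prior and all parameters are fixed before $S$ is drawn.

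**Definition 1** (Gibbs risks)**.** For a distribution $Q$ on $\mathcal H$, let
$$R_D(G_Q)=\mathop{\mathbf E}_{h\sim Q}R_D(h),\qquad R_S(G_Q)=\mathop{\mathbf E}_{h\sim Q}R_S(h).$$

**Definition 2** (Rényi divergence)**.** For $Q\ll P$ and $\alpha>1$, let
$$D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\mathbf E_P\Big(\frac{dQ}{dP}\Big)^\alpha,\qquad D_1(Q\|P)=\mathrm{KL}(Q\|P)=\mathbf E_Q\ln\frac{dQ}{dP}.$$
Both are infinite if $Q\not\ll P$.

Let $\alpha'=\frac\alpha{\alpha-1}$ and $m'>0$. For a convex function $\Delta$ on $[0,1]^2$, and with $B_r$ a binomial variable of parameters $m$ and $r$, put
$$\mathcal I^{\rm R}_\Delta=\sup_{r\in[0,1]}\mathbf E\,\Delta\big(\tfrac{B_r}m,r\big)^{\alpha'},\qquad \mathcal I^{\rm K}_\Delta=\sup_{r\in[0,1]}\mathbf E\,e^{m'\Delta(B_r/m,\,r)}.$$
Whenever one of these quantities is used, we assume it is positive and finite. When $\mathcal I^{\rm R}_\Delta$ is used, we also assume $\Delta\ge0$.

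**Theorem 3** (Bégin et al. [2016, Theorem 9])**.** *Fix $\alpha>1$ and $\delta\in(0,1]$. With probability at least $1-\delta$,*
$$\forall Q:\quad \ln\Delta\big(R_S(G_Q),R_D(G_Q)\big)\le\frac1{\alpha'}\Big[D_\alpha(Q\|P)+\ln\mathcal I^{\rm R}_\Delta+\ln\frac1\delta\Big].$$

Its proof applies Markov's inequality to $\mathbf E_{h\sim P}\,\Delta(R_S(h),R_D(h))^{\alpha'}$, and so uses only the law of each empirical risk separately. We will use their joint law.

### 2.2 The Confidence Term

Let $Z$ be a standard normal variable, with law $\mathcal N$, density $\phi$ and distribution function $\Phi$. Write $\bar\Phi=1-\Phi$, $z_\delta=\Phi^{-1}(1-\delta)$ and $t_+=\max(t,0)$.

**Definition 4.** For $z\ge0$ and $\alpha>1$, let
$$J_\alpha(z)=-\ln\,\inf_{a\ge0}\mathbf E\big(1+a(Z-z)\big)_+^{\alpha'},\qquad J_1(z)=\frac{z^2}2 .$$

This infimum, and the constant in part (iii) below, come from the tail comparison inequalities of Pinelis [1998]. The duality in part (i) is known in the theory of risk measures [Pichler and Schlotter, 2020]. We include proofs for completeness.

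**Lemma 5.** *Let $\alpha\ge1$ and $z\ge0$.*

*(i) $J_\alpha(z)$ is the minimum of $D_\alpha(\nu\|\mathcal N)$ over laws $\nu$ of mean at least $z$. It is attained by a law with mean $z$ and a continuous density.*

*(ii) $J_\alpha$ is a continuous increasing bijection of $[0,\infty)$, and*
$$\frac{z^2}2\le J_\alpha(z)\le\min\Big\{\frac{\alpha z^2}2,\ \ln\frac1{2\bar\Phi(z)}\Big\}.$$

*(iii) If $\alpha>1$, then $e^{-J_\alpha(z)}/\bar\Phi(z)\to\Gamma(\alpha'+1)(e/\alpha')^{\alpha'}$ as $z\to\infty$.*

*Proof.* For $\alpha=1$, the Donsker-Varadhan inequality gives $\mathrm{KL}(\nu\|\mathcal N)\ge z^2-\ln\mathbf Ee^{zZ}=z^2/2$, with equality for the law of $Z+z$. Part (ii) then follows from the standard bound $\bar\Phi(z)\le\frac12e^{-z^2/2}$. Now let $\alpha>1$, $p=\alpha'$ and $Y_a=(1+a(Z-z))_+$.

(i) Suppose $\nu$ has mean at least $z$ and density $g$ with respect to $\mathcal N$. Hölder's inequality gives $1\le\mathbf E[g(Z)Y_a]\le\|g(Z)\|_\alpha\|Y_a\|_p$. Hence $D_\alpha(\nu\|\mathcal N)=p\ln\|g(Z)\|_\alpha\ge J_\alpha(z)$. For $z=0$, equality holds with $g=1$ and $a=0$.

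For $z>0$, the function $a\mapsto\mathbf EY_a^p$ has negative derivative at $0$ and tends to infinity, so it has a minimizer $a>0$. There $\mathbf E[Y_a^{p-1}(Z-z)]=0$, and therefore $\mathbf EY_a^{p-1}=\mathbf EY_a^p=e^{-J_\alpha(z)}$. The density $g(Z)=e^{J_\alpha(z)}Y_a^{p-1}$ thus gives mean $z$. Since $(p-1)\alpha=p$, it satisfies $\mathbf Eg(Z)^\alpha=e^{(\alpha-1)J_\alpha(z)}$.

(ii) The lower bound follows from (i) and $D_\alpha\ge D_1$. The law of $Z+z$ has divergence $\alpha z^2/2$, which gives the first upper bound. For $t\ge0$, we have $\phi(z-t)\ge\phi(z+t)$ and $(1+at)^p+(1-at)_+^p\ge2$. Integrating over $t$ gives $\mathbf EY_a^p\ge2\bar\Phi(z)$, which is the second.

By (i), $e^{(\alpha-1)J_\alpha}$ is convex, so $J_\alpha$ is continuous on $(0,\infty)$. The bounds give continuity at $0$. Finally, $\mathbf EY_a^p$ decreases strictly in $z$ when $a>0$, so $J_\alpha$ increases strictly.

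(iii) With $a=sz$, a change of variable gives
$$\mathbf EY_a^p=\frac{\phi(z)}z\int(1+sy)_+^p\,e^{-y-y^2/(2z^2)}\,dy .$$
The integral is continuous in $s\ge0$ and tends to infinity with $s$. As $z$ grows, it increases to $\Gamma(p+1)s^pe^{1/s}$, read as $+\infty$ at $s=0$. By compactness of the sublevel sets, its minimum converges to the minimum of the limit, which is attained at $s=1/p$. We conclude with $\bar\Phi(z)\sim\phi(z)/z$. □

In particular, $J_\alpha(z_\delta)\le\ln\frac1\delta-\ln2$ for all $\alpha\ge1$ and $\delta\le\frac12$.

### 2.3 The Gaussian Case

We use the inequality of Ehrhard [1983]. If $\gamma$ is a standard Gaussian vector in $\mathbb R^n$, and the closed convex sets $C_1,C_2$ satisfy $\Pr(\gamma\in C_j)\ge\Phi(t_j)$, then for $\theta\in[0,1]$,
$$\Pr\big(\gamma\in\theta C_1+(1-\theta)C_2\big)\ge\Phi\big(\theta t_1+(1-\theta)t_2\big).$$
The next lemma is the analogue for powers of the exponential inequality of Gozlan et al. [2019]. The case $z=0$ goes back to Kwapień [1994].

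**Lemma 6.** *Let $\gamma$ be a centered Gaussian vector in $\mathbb R^n$ and let $F:\mathbb R^n\to[0,\infty)$ be convex. For $\alpha>1$ and $z\ge0$,*
$$\Pr\Big(F(\gamma)^{\alpha'}>e^{J_\alpha(z)}\,\mathbf EF(\gamma)^{\alpha'}\Big)\le\bar\Phi(z).$$

*Proof.* After composing $F$ with a linear map, we may assume that $\gamma$ is standard. Let $f(t)=\min\{y:\Pr(F(\gamma)\le y)\ge\Phi(t)\}$. This function is nonnegative and nondecreasing, and $f(Z)$ has the law of $F(\gamma)$.

Take $C_j=\{F\le f(t_j)\}$. On $\theta C_1+(1-\theta)C_2$, we have $F\le\theta f(t_1)+(1-\theta)f(t_2)$. Ehrhard's inequality therefore shows that $f$ is convex.

A supporting line at $z$ gives $f(t)\ge f(z)(1+a(t-z))_+$ for some $a\ge0$ and all $t$. (This is trivial if $f(z)=0$.) Hence $\mathbf EF(\gamma)^{\alpha'}\ge f(z)^{\alpha'}e^{-J_\alpha(z)}$. The result follows because $\Pr(F(\gamma)>f(z))\le\bar\Phi(z)$. □

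## 3 FROM MARKOV'S INEQUALITY TO THE GAUSSIAN QUANTILE

We first carry Lemma 6 over to training samples, and then insert the result into the PAC-Bayesian proof.

### 3.1 A Deviation Inequality for Averages over the Prior

Write $N_h=m(R_S(h)-R_D(h))$ for the centered number of errors of $h$.

**Theorem 7.** *Let $\alpha>1$, $p=\alpha'$, $\delta\in(0,\frac12]$ and $\lambda>0$, and suppose that $\eta=(m\lambda^3)^{1/4}\le\frac15$. Let $u_h:\mathbb R\to[0,\infty)$, $h\in\mathcal H$, be a jointly measurable family of convex, $(\lambda/p)$-Lipschitz functions such that $\mathbf E_S\,u_h(N_h)^p\le1$ for every $h$. With probability at least $1-\delta$,*
$$\ln\mathop{\mathbf E}_{h\sim P}u_h(N_h)^p\le J_\alpha(z_\delta+3\eta)+8\eta .$$

*Proof.* Draw voters $h_1,h_2,\dots$ independently from $P$, and independently of $S$. The average of $u_h(N_h)^p$ over the first $n$ of them converges almost surely to its $P$-expectation. By Fatou's lemma, it suffices to treat a finitely supported prior. All vectors below are indexed by its support.

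**Smoothing.** Put $A=\lambda/\eta$, so that $mA^3=\eta$ and $A<0.6$. The logistic density $\rho(t)=Ae^{-At}/(1+e^{-At})^2$ is even and satisfies
$$\rho(t)\le Ae^{-A|t|},\qquad|\rho'|\le A\rho,\qquad|\rho''|\le A^2\rho .$$
Indeed, with $y=(1+e^{-At})^{-1}$, we have $\rho'=A(1-2y)\rho$ and $\rho''=A^2(1-6y+6y^2)\rho$. Define
$$\Psi_h=u_h^p*\rho,\quad\ \Omega_h=u_h^{p-1}*\rho,\quad\ X(v)=\mathop{\mathbf E}_{h\sim P}\Psi_h(v_h),\quad\ W(v)=\mathop{\mathbf E}_{h\sim P}\Omega_h(v_h).$$
These functions are smooth, and they and their derivatives grow at most polynomially. Jensen's inequality gives
$$X(v)\ge\mathop{\mathbf E}_{h\sim P}u_h(v_h)^p,\qquad W\le X^{1-1/p}.\tag{1}$$
The function $X^{1/p}$ is an $L^p$ norm of nonnegative convex functions. Hence it is convex, and so is $X$. Since $|(u_h^p)'|\le\lambda u_h^{p-1}$ almost everywhere, the bounds on $\rho'$ and $\rho''$ yield
$$|\Psi_h^{(k)}|\le\eta A^k\,\Omega_h\quad(k=1,2,3),\qquad\Omega_h(t+t')\le e^{A|t'|}\,\Omega_h(t).\tag{2}$$
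By Minkowski's inequality, $\mathbf Eu_h(N_h+t)^p\le(1+\lambda|t|/p)^p\le e^{\lambda|t|}$. Writing $N=(N_h)_h$, we get
$$\mathbf EX(N)\le1+\int(e^{\lambda|t|}-1)Ae^{-A|t|}\,dt=1+\frac{2\eta}{1-\eta}\le e^{5\eta/2}.\tag{3}$$

**Replacing one example at a time.** Let $\xi_i$ be the vector with coordinates $I[h(x_i)\ne y_i]-R_D(h)$, where $I$ denotes the indicator. Let $\gamma_1,\dots,\gamma_m$ be independent centered Gaussian vectors with the same covariance, independent of $S$. Set
$$H_i=\sum_{j\le i}\gamma_j+\sum_{j>i}\xi_j,\qquad U_i=H_i-\gamma_i=H_{i-1}-\xi_i,\qquad\mu_i=\max\{1,\mathbf EX(H_i)\}.$$
Then $H_0=N$, the vector $H_m$ is Gaussian, and $U_i$ is independent of $(\xi_i,\gamma_i)$. Convexity gives $\mathbf EX(U_i)\le\mathbf EX(H_{i-1})$. With (1) and Jensen's inequality, this implies $\mathbf EW(U_i)\le\mu_{i-1}$.

A centered Bernoulli variable has variance at most $\frac14$ and third absolute moment at most $\frac18$. Using the Cauchy-Schwarz inequality for the Gaussian term, we obtain for every $h$
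$$\mathbf E|\xi_{i,h}|^3e^{A|\xi_{i,h}|}+\mathbf E|\gamma_{i,h}|^3e^{A|\gamma_{i,h}|}\le\frac{e^{0.6}}8+\frac{(15\cdot2e^{0.18})^{1/2}}8\le1 .$$
For $\zeta\in\{\xi_i,\gamma_i\}$ and $s\in[0,1]$, let
$$M_k=M_k(\zeta,s)=\mathop{\mathbf E}_{h\sim P}\Omega_h(U_{i,h}+s\zeta_h)\,|\zeta_h|^k .$$
By (2) and independence,
$$\Big|\frac{d^k}{ds^k}X(U_i+s\zeta)\Big|\le\eta A^kM_k\quad(k=1,2,3),\qquad\mathbf EM_3(\xi_i,s)+\mathbf EM_3(\gamma_i,s)\le\mu_{i-1}.\tag{4}$$

Suppose that a smooth function $f$, with derivatives of polynomial growth, satisfies $|\frac{d^3}{ds^3}f(U_i+s\zeta)|\le CM_3$. Expand $f$ at $U_i$ by Taylor's formula with integral remainder. The terms of order at most two have the same expectation for $\xi_i$ and for $\gamma_i$. Therefore
$$|\mathbf Ef(H_i)-\mathbf Ef(H_{i-1})|\le\frac C6\,\mu_{i-1}.\tag{5}$$

**Comparing means.** Apply (5) with $f=X$ and $C=\eta A^3=\eta^2/m$. This gives $\mu_i\le(1+\frac{\eta^2}{6m})\mu_{i-1}$. Together with (3),
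$$\mu_i\le e^{3\eta}\qquad(0\le i\le m).\tag{6}$$

**Comparing tails.** Put $z=z_\delta+3\eta$ and $\tau=e^{J_\alpha(z)+3\eta}\ge1$. There is a smooth nondecreasing function $\kappa$ that equals $0$ up to $\tau$, equals $1$ from $(1+5\eta)\tau$ on, and satisfies
$$|\kappa^{(k)}|\le\tfrac12(\eta\tau)^{-k}\qquad(k=1,2,3).$$
To build it, integrate three times the function with values $\frac12,-\frac12,-\frac12,\frac12$ on the four unit intervals of $[0,4]$ and $0$ elsewhere. The result rises from $0$ to $1$, and its first three derivatives are bounded by $\frac12$. Convolve it with a smooth density supported on $[0,1]$, and evaluate at $(t-\tau)/(\eta\tau)$.

Let $f=\kappa\circ X$. The derivatives of $f$ vanish unless $X\le2\tau$, and in that case (1) gives $M_0\le2\tau$. Hölder's inequality gives $M_1^3\le M_0^2M_3$ and $M_1M_2\le M_0M_3$. By the chain rule and (4),
$$\Big|\frac{d^3}{ds^3}f(U_i+s\zeta)\Big|\le\frac{A^3}2\Big[\frac{M_1^3}{\tau^3}+\frac{3M_1M_2}{\tau^2}+\frac{M_3}\tau\Big]\le\frac{11A^3}{2\tau}M_3 .$$
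Summing (5) over $i$, and using (6) and Lemma 5(ii),
$$\mathbf Ef(N)-\mathbf Ef(H_m)\le\frac{11\,\eta\,e^{3\eta}}{12\,\tau}\le\eta e^{-J_\alpha(z)}\le\eta e^{-z^2/2}\le3\eta\,\phi(z).$$
Lemma 6 with $F=X^{1/p}$, together with (6), gives $\mathbf Ef(H_m)\le\Pr(X(H_m)>\tau)\le\bar\Phi(z)$. Since $\phi$ decreases on $[z_\delta,z]$,
$$\Pr\big(X(N)>(1+5\eta)\tau\big)\le\bar\Phi(z)+3\eta\,\phi(z)\le\bar\Phi(z_\delta)=\delta .$$
We conclude with (1) and $(1+5\eta)\tau\le e^{J_\alpha(z)+8\eta}$. □

### 3.2 Bounds with the New Confidence Term

Theorem 7 requires a bounded slope. To accommodate every $\Delta$-function, we cap its slope at a level $c>0$:
$$\Delta^c(q,r)=\inf_{t\in[0,1]}\big\{\Delta(t,r)+c|q-t|\big\},\qquad q\in\mathbb R,\ r\in[0,1].$$
This function is jointly convex and $c$-Lipschitz in $q$. It is at most $\Delta$ on $[0,1]^2$, and it is nonnegative if $\Delta$ is. It equals $\Delta$ wherever $\Delta(\cdot,r)$ has a subgradient of absolute value at most $c$. In particular, $\Delta^c=\Delta$ on $[0,1]^2$ if $\Delta$ is $c$-Lipschitz in $q$.

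We can now state the main result. Let
$$L_\alpha(\delta,\eta)=\min\Big\{\ln\frac1\delta,\ J_\alpha(z_\delta+3\eta)+8\eta\Big\}.$$

**Theorem 8.** *Fix a convex function $\Delta$, a slope $c>0$, an order $\alpha\ge1$ and $\delta\in(0,\frac12]$. Set*
$$\lambda=\frac{\alpha'c}{m\,(\mathcal I^{\rm R}_\Delta)^{1/\alpha'}}\ \text{ if }\alpha>1,\qquad\lambda=\frac{m'c}m\ \text{ if }\alpha=1,$$
*and suppose that $\eta=(m\lambda^3)^{1/4}\le\frac15$. If $\alpha>1$, then with probability at least $1-\delta$,*
$$\forall Q:\quad\ln\Delta^c\big(R_S(G_Q),R_D(G_Q)\big)\le\frac1{\alpha'}\Big[D_\alpha(Q\|P)+\ln\mathcal I^{\rm R}_\Delta+L_\alpha(\delta,\eta)\Big].$$
*If $\alpha=1$, then with probability at least $1-\delta$,*
$$\forall Q:\quad\Delta^c\big(R_S(G_Q),R_D(G_Q)\big)\le\frac1{m'}\Big[\mathrm{KL}(Q\|P)+\ln\mathcal I^{\rm K}_\Delta+L_1(\delta,\eta)\Big].$$

*Proof.* Let $\alpha>1$ and $p=\alpha'$, and define
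$$u_h(t)=(\mathcal I^{\rm R}_\Delta)^{-1/p}\,\Delta^c\big(R_D(h)+\tfrac tm,\,R_D(h)\big).$$
These functions are convex, nonnegative and $(\lambda/p)$-Lipschitz. Since $mR_S(h)$ is binomial and $\Delta^c\le\Delta$, they satisfy $\mathbf Eu_h(N_h)^p\le1$. As in the proof of Theorem 3, the inequalities of Jensen and Hölder give, for every $Q$,
$$\Delta^c\big(R_S(G_Q),R_D(G_Q)\big)^p\le\mathcal I^{\rm R}_\Delta\Big(\mathop{\mathbf E}_{h\sim Q}u_h(N_h)\Big)^p\le\mathcal I^{\rm R}_\Delta\,e^{D_\alpha(Q\|P)}\mathop{\mathbf E}_{h\sim P}u_h(N_h)^p .$$
We bound the last factor by Theorem 7 or by Markov's inequality, whichever has the smaller threshold. This choice does not depend on $S$.

For $\alpha=1$, let $w_h(t)=m'\Delta^c(R_D(h)+\frac tm,R_D(h))-\ln\mathcal I^{\rm K}_\Delta$. This function is convex and $\lambda$-Lipschitz, and $\mathbf Ee^{w_h(N_h)}\le1$. For each $p>1$, the function $u_h=(1+w_h/p)_+$ satisfies $u_h^p\le e^{w_h}$, so Theorem 7 applies to it.

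As $p\to\infty$, we have $u_h^p\to e^{w_h}$, and $J_{p/(p-1)}\to J_1$ by Lemma 5(ii). Fatou's lemma, applied over $h$ and then over $S$, gives
$$\Pr\Big(\ln\mathop{\mathbf E}_{h\sim P}e^{w_h(N_h)}>J_1(z_\delta+3\eta)+8\eta\Big)\le\delta .$$
Markov's inequality gives the same statement with threshold $\ln\frac1\delta$. Finally, by the Jensen and Donsker-Varadhan inequalities,
$$m'\Delta^c\big(R_S(G_Q),R_D(G_Q)\big)-\ln\mathcal I^{\rm K}_\Delta\le\mathop{\mathbf E}_{h\sim Q}w_h(N_h)\le\mathrm{KL}(Q\|P)+\ln\mathop{\mathbf E}_{h\sim P}e^{w_h(N_h)}.\qquad\square$$

Bounds on deviations of order $m^{-1/2}$ use $\lambda=O(m^{-1/2})$, which gives $\eta=O(m^{-1/8})$.

The theorem also covers the two functions in the experiments of Bégin et al., namely $2(q-r)^2$ and the binary KL divergence. For fixed $\alpha>1$, both satisfy $(\mathcal I^{\rm R}_\Delta)^{1/\alpha'}\ge\frac1{2m}$, by the inequalities of Jensen and Pinsker at $r=\frac12$. The choice $c=m^{-2/5}$ then gives $\eta\to0$. For fixed $r\in(0,1)$ and large $m$, it leaves these functions unchanged on the range $|q-r|=O(m^{-1/2})$.

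### 3.3 Some Explicit Bounds

We begin with sharper forms of the bound of Catoni [2007] and of the square-root bound.

**Corollary 9.** *Fix $\delta\in(0,\frac12]$. Each of the following holds for all $Q$ with probability at least $1-\delta$.*

*(i) If $\lambda>0$ and $\eta=(m\lambda^3)^{1/4}\le\frac15$, then*
$$-\ln\big(1-(1-e^{-\lambda})R_D(G_Q)\big)-\lambda R_S(G_Q)\le\frac1m\Big[\mathrm{KL}(Q\|P)+\frac{(z_\delta+3\eta)^2}2+8\eta\Big].$$

*(ii) If $K\ge0$, $b=\sqrt{2K+z_\delta^2}>0$ and $\eta=(2b)^{3/4}m^{-1/8}\le\frac15$, then*
$$R_D(G_Q)\le R_S(G_Q)+\sqrt{\frac{2K+z_\delta^2}{4m}}+\frac{\mathrm{KL}(Q\|P)-K+(3z_\delta+9)\eta}{2b\sqrt m}.$$

*Proof.* For (i), let $\Delta(q,r)=-\ln(1-(1-e^{-\lambda})r)-\lambda q$, $m'=m$ and $c=\lambda$. Then $\mathcal I^{\rm K}_\Delta=1$.

For (ii), let $\Delta(q,r)=r-q$, $m'=2b\sqrt m$ and $c=1$. Hoeffding's lemma gives $\ln\mathcal I^{\rm K}_\Delta\le b^2/2$. Moreover, $L_1(\delta,\eta)\le z_\delta^2/2+(3z_\delta+9)\eta$ and $z_\delta^2/2=b^2/2-K$. □

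**Corollary 10.** *Fix $\alpha\ge1$, $K\ge0$, $\delta\in(0,\frac12]$ and $b>J_\alpha^{-1}(K+J_\alpha(z_\delta))$. For all $m$ above a threshold that does not depend on $D$, $\mathcal H$ or $P$, with probability at least $1-\delta$,*
$$\forall Q\text{ with }D_\alpha(Q\|P)\le K:\quad R_D(G_Q)\le R_S(G_Q)+\frac b{2\sqrt m}.$$

*Proof.* For $\alpha>1$, let $a>0$ attain the infimum that defines $J_\alpha(b)$. Take
$$\Delta(q,r)=\big(1+a\,(2\sqrt m\,(r-q)-b)\big)_+,\qquad c=2a\sqrt m .$$
Along any sequence $r_m\to r$, the variable $2\sqrt m(r_m-B_{r_m}/m)$ converges in law to $2\sqrt{r(1-r)}\,Z$. This follows from the central limit theorem if $0<r<1$, and from Chebyshev's inequality otherwise. Hoeffding's inequality makes every power of this variable uniformly integrable.

The function $s\mapsto\mathbf E(1+a(sZ-b))_+^{\alpha'}$ is convex and even, so its maximum on $[0,1]$ is at $s=1$, which corresponds to $r=\frac12$. By compactness of $[0,1]$, it follows that $\mathcal I^{\rm R}_\Delta\to e^{-J_\alpha(b)}$. In particular $\lambda=O(m^{-1/2})$, and Theorem 8 gives
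$$\alpha'\ln\Delta\big(R_S(G_Q),R_D(G_Q)\big)\le K-J_\alpha(b)+J_\alpha(z_\delta)+o(1).$$
The right-hand side is eventually negative. Then $\Delta<1$, which gives the claim.

For $\alpha=1$, take $\Delta(q,r)=r-q$, $m'=2b\sqrt m$ and $c=1$. Theorem 8 gives
$$2b\sqrt m\,\big(R_D(G_Q)-R_S(G_Q)\big)-b^2\le K-J_1(b)+J_1(z_\delta)+o(1),$$
and we conclude in the same way. □

With the usual confidence term, this computation yields $J_\alpha^{-1}(K+\ln\frac1\delta)$, which is strictly larger. For $\alpha=1$, $K=1$ and $\delta=0.05$, the constant drops from $2.83$ to $2.17$. In the limit, the same guarantee thus needs 41% fewer examples.

## 4 TIGHTNESS STUDY

We now compare these bounds with the best guarantee that any argument could give. Let $\varepsilon_m(\alpha,K,\delta)$ be the infimum of the numbers $\varepsilon$ with the following property. For every $D$, $\mathcal H$ and $P$, with probability at least $1-\delta$, all posteriors with $D_\alpha(Q\|P)\le K$ satisfy $R_D(G_Q)-R_S(G_Q)\le\varepsilon$. Define $\varepsilon_m^r$ in the same way, keeping only posteriors with $R_D(G_Q)\le r$.

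**Theorem 11.** *For $\alpha\ge1$, $K\ge0$ and $\delta\in(0,\frac12]$,*
$$\sqrt{J_\alpha^{-1}(K)^2+z_\delta^2}\ \le\ \liminf_{m\to\infty}2\sqrt m\,\varepsilon_m\ \le\ \limsup_{m\to\infty}2\sqrt m\,\varepsilon_m\ \le\ J_\alpha^{-1}\big(K+J_\alpha(z_\delta)\big).$$
*The two ends coincide if $\alpha=1$, if $K=0$, or if $\delta=\frac12$. Moreover, for every $r\in(0,\frac12]$,*
$$\lim_{m\to\infty}\sqrt m\;\varepsilon_m^r(1,K,\delta)=\sqrt{r(1-r)\,(2K+z_\delta^2)}.\tag{7}$$

*Proof.* **Upper bounds.** The first is Corollary 10. For (7), let $\sigma^2=r(1-r)$ and $b>\sqrt{2K+z_\delta^2}$. Apply Corollary 9(i) with $\lambda=b/(\sigma\sqrt m)$. Uniformly in $R\in[0,r]$,
$$-\ln\big(1-(1-e^{-\lambda})R\big)=\lambda R-\tfrac12\lambda^2R(1-R)+O(\lambda^3),\qquad R(1-R)\le\sigma^2 .$$
Hence $m\lambda(R_D(G_Q)-R_S(G_Q))\le K+z_\delta^2/2+b^2/2+o(1)$, which is eventually below $b^2$. The gap is then at most $\sigma b/\sqrt m$.

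**Lower bounds.** We use voters whose risks all equal $r$. The choice $r=\frac12$ gives the first display. If $K=0$, a single voter and the central limit theorem suffice. So let $K>0$, and fix $\theta\in(0,1)$ and $0<b<J_\alpha^{-1}(K)$.

Take $\mathcal X=\{-1,1\}^m$, the constant label $1$, the voters $h_j(x)=x_j$ and the uniform prior. To generate example $i$, draw a Bernoulli variable $\beta_i$ of mean $r$ and set $w_i=\theta\beta_i+(1-\theta)r$. Given $\beta_i$, draw the error indicators $\ell_{i1},\dots,\ell_{im}$ independently with mean $w_i$. The $j$th coordinate of the example is $1-2\ell_{ij}$. Define
$$T_0=\frac{\sum_i(r-\beta_i)}{\sigma\sqrt m},\qquad T_j=\frac{\sum_i(w_i-\ell_{ij})}{\sigma\sqrt{m(1-\theta^2)}}\quad(1\le j\le m).$$
Then, for every $Q$,
$$\frac{\sqrt m}\sigma\big(R_D(G_Q)-R_S(G_Q)\big)=\theta T_0+\sqrt{1-\theta^2}\,\sum_{j=1}^mQ(h_j)T_j .\tag{8}$$

The variables $w_i-\ell_{i1}$ and $w_i-\ell_{i2}$ are centered and uncorrelated, with variance $(1-\theta^2)\sigma^2$. Thus $(T_1,T_2)$ converges in law to a pair of independent standard normal variables. Since $T_1,\dots,T_m$ are exchangeable, computing two moments shows that
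$$\frac1m\sum_{j=1}^mf(T_j)\to\mathbf Ef(Z)\quad\text{in probability}\tag{9}$$
for every bounded continuous $f$.

By Lemma 5, there is a law $\nu$ with mean $\bar b>b$, with $D_\alpha(\nu\|\mathcal N)<K$, and with a continuous density $g$ relative to $\mathcal N$. We may assume that $g$ has compact support. Indeed, multiplying it by a wide continuous cutoff and renormalizing preserves both strict inequalities, by dominated convergence.

Let $Q(h_j)$ be proportional to $g(T_j)$, which is possible with probability tending to one. This posterior depends on the $\beta_i$, but it serves only to show that some posterior violates the bound. Apply (9) to $g$, to $t\mapsto tg(t)$, and to $g^\alpha$ (or $g\ln g$ if $\alpha=1$). In probability,
$$D_\alpha(Q\|P)\to D_\alpha(\nu\|\mathcal N)<K,\qquad\sum_jQ(h_j)T_j\to\bar b .$$
So (8) converges in law to $\theta Z+\sqrt{1-\theta^2}\,\bar b$. This limit exceeds $\theta z_\delta+\sqrt{1-\theta^2}\,b$ with probability strictly greater than $\delta$. Hence, for large $m$,
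$$\sqrt m\,\varepsilon_m\ge\sqrt m\,\varepsilon^r_m\ge\sigma\big(\theta z_\delta+\sqrt{1-\theta^2}\,b\big).$$
The supremum over $\theta$ and $b$ is $\sigma\sqrt{J_\alpha^{-1}(K)^2+z_\delta^2}$. The cases of equality follow from $J_1(z)=z^2/2$ and $J_\alpha(0)=0$. □

At $K=0$, Equation (7) gives $z_\delta\sqrt{r(1-r)/m}$, the leading term of the binomial tail bound. With $\lambda$ chosen in advance for the risk level $r$, Corollary 9(i) therefore answers the question of Foong et al. [2021] to first order.

The last result shows that neither the constant in Theorem 8 nor the restriction on the slope is an artifact of the proof. It also covers orders $\alpha>1$ at high confidence.

**Proposition 12.** *Let $\alpha\ge1$ and $\delta\in(0,\frac12]$.*

*(i) If $L_\alpha(\delta,\eta)$ is replaced by a constant $L<J_\alpha(z_\delta)$, Theorem 8 fails for all large $m$, even with $\lambda=O(m^{-1/2})$.*

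*(ii) Without a restriction on $\lambda$, it fails for every $m$ and every constant $L<\ln\frac1\delta$.*

*(iii) Let $\alpha>1$, let $n\ge1$ be an integer, and put $b=J_\alpha^{-1}(\ln n+J_\alpha(z_\delta))$. There is a learning problem in which the probability that some $Q$ with $D_\alpha(Q\|P)\le\ln n$ has gap above $b/(2\sqrt m)$ converges as $m\to\infty$. The ratio of this limit to $\delta$ tends to one as $\delta\to0$, uniformly in $n$.*

*Proof.* (i) For $\delta=\frac12$, we have $L<0$, and a positive constant $\Delta$ with $Q=P$ is a counterexample. Otherwise, choose $b\in(0,z_\delta)$ with $J_\alpha(b)>L$, and consider a single voter of risk $\frac12$. The proof of Corollary 10, with $K=0$, would bound its gap by $b/(2\sqrt m)$ with probability at least $1-\delta$. That probability tends to $\Phi(b)<1-\delta$.

(ii) Take a single voter whose risk $r$ satisfies $\delta<(1-r)^m<e^{-L}$. It makes no error on $S$ with probability greater than $\delta$. For the function $\Delta$ of Corollary 9(i), $m\Delta(0,r)$ tends to $-m\ln(1-r)>L$ as $\lambda\to\infty$. This settles $\alpha=1$. For $\alpha>1$, use the convex function $e^{m\Delta/\alpha'}$, for which $\mathcal I^{\rm R}=1$. In both cases, take $c$ equal to the Lipschitz constant.

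(iii) Take $n$ voters with independent errors and risk $\frac12$, under the uniform prior. Point masses have divergence $\ln n$, and the largest gap is attained at one of them. The limiting probability is therefore $1-(1-\bar\Phi(b))^n$. We have $b\ge z_\delta$ and $ne^{-J_\alpha(b)}=e^{-J_\alpha(z_\delta)}$. Lemma 5(iii) then gives $n\bar\Phi(b)/\delta\to1$ uniformly in $n$, and the claim follows. □

## 5 CONCLUSION & FUTURE WORK

Convexity of the $\Delta$-function is normally used only for Jensen's inequality. We have shown that it also improves Markov's inequality. For $\Delta$-functions of moderate slope, the best limiting confidence term in the Rényi PAC-Bayesian theorem is $J_\alpha(z_\delta)$. For the KL divergence, the resulting bound has the exact minimax constant at every prescribed divergence and every $\delta\le\frac12$.

Two questions remain open. The first is the size of the remainder, which we have not optimized. For $K=1$ and $\delta=0.05$, our explicit term falls below $\ln\frac1\delta$ only when $m$ is of order $10^{11}$. A discrete argument that avoids Gaussian approximation might make the gain available at ordinary sample sizes. The second is the exact limit of $\sqrt m\,\varepsilon_m$ when $\alpha>1$, $K>0$ and $\delta<\frac12$, for which Theorem 11 gives only upper and lower bounds.
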